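\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\mbX}{\mathbb{X}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\ek}{\varepsilon_{n,k}}
\newcommand{\Dk}{\Delta_{n,k}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\DE}{D_{\mathrm{E}}}
\newcommand{\DX}{D_{\mbX,\alpha}}
\newcommand{\calI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
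\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{The breakdown point of mirror descent reweighting: uniform initialization, Bregman geometry, and optimal rates up to one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order methods that estimate a high-dimensional mean by minimizing the spectral norm of the weighted covariance over the capped simplex. This problem has arbitrarily bad local minima once the contamination fraction $\varepsilon$ exceeds $\frac13$, and the known guarantees for these methods stop there. We show that their true breakdown point depends on the Bregman geometry. Started from uniform weights, the projected subgradient method, Hedge and the multiplicative weights update have breakdown point $\frac12$, and on every data set they approximate the nonconvex minimum within a factor $\frac{1+\varepsilon}{1-2\varepsilon}$. The mean-induced mirror descent of Oliveira, Rico and Thompson has breakdown point exactly $\frac13$, and no choice of step sizes improves it. The first three methods succeed because the curvature of the spectral loss rises from $\frac{1-\varepsilon}{\varepsilon}$ to $\frac1\varepsilon$ on the Bregman ball through the starting point. Without knowing the covariance $\bS$, they attain the minimax sub-Gaussian rate for finite-variance distributions uniformly over $\varepsilon<\frac12$. We identify this rate with a matching lower bound: near the breakdown point it is $(1-2\varepsilon)^{-1}\sqrt{\tr(\bS)/n}+\sqrt{\|\bS\|/(1-2\varepsilon)}$.
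\end{abstract}

\section{Introduction}

The breakdown point of an estimator is the largest fraction of outliers under which its error stays bounded. No translation equivariant estimator of a mean does better than $\frac12$. Since the works~\cite{DKKLMS,LRV}, it has been known that a dimension-free error is attainable in polynomial time when this fraction is small, and it was later found that plain first-order methods suffice~\cite{CDGS,ZJS,HLZ,ORT}. This paper determines how many outliers those methods withstand. We work in the usual model.

\begin{assumption}[Strong contamination with finite covariance]\label{assump}
The vectors $\bx_1,\ldots,\bx_n\in\re^d$ are i.i.d.\ with mean $\bmu$ and covariance $\bS\neq\mathbf 0$. For some $\varepsilon\in[0,\frac12)$, a possibly randomized adversary sees them and changes at most $\varepsilon n$ of them. We observe the result $\tilde\bx_1,\ldots,\tilde\bx_n$.
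\end{assumption}

We follow the notation of Oliveira, Rico and Thompson~\cite{ORT}. Fix an integer $1\le k<n/2$ and put $\ek:=k/n$. The \emph{capped simplex} $\Dk$ is the set of probability vectors $w\in\re^n$ with $\max_iw_i\le\frac1{n-k}$. It contains the uniform vector $u:=(\frac1n,\ldots,\frac1n)$. Write
\[
\bmu_w:=\sum_{i=1}^nw_i\tilde\bx_i,\qquad
\bS_w(\bnu):=\sum_{i=1}^nw_i(\tilde\bx_i-\bnu)^{\otimes2},\qquad
\bS_w:=\bS_w(\bmu_w),
\]
where $\bz^{\otimes2}:=\bz\bz^\top$. Reweighting estimators return $\bmu_w$ for an approximate solution $w$ of the nonconvex problem
\begin{equation}\label{eq:problem}
\hat F^*:=\min_{w\in\Dk}\hat F(w),\qquad \hat F(w):=\|\bS_w\|.
\end{equation}

Four methods for~\eqref{eq:problem} are analyzed in~\cite{ORT}. Each starts at $w^1=u$. At step $t$ it computes a top unit eigenvector $\bv^t$ of $\bS_{w^t}$ and the scores $s^t_i:=\langle\bv^t,\tilde\bx_i-\bmu_{w^t}\rangle^2$, which form a subgradient of $\hat F$ up to an additive constant. \emph{Mirror descent} with divergence $D$ and step size $\gamma$ sets
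\begin{equation}\label{eq:md}
w^{t+1}:=\argmin_{w\in\Dk}\big\{\gamma\langle s^t,w\rangle+D(w\|w^t)\big\}.
\end{equation}
The three divergences considered are
\begin{gather*}
\DKL(a\|w):=\sum_ia_i\log\frac{a_i}{w_i},\qquad \DE(a\|w):=\frac n2\|a-w\|_2^2,\\
\DX(a\|w):=\frac12\|\bmu_a-\bmu_w\|_2^2+\frac\alpha2\|a-w\|_2^2\qquad(\alpha>0).
\end{gather*}
They give \emph{Hedge}, the \emph{projected subgradient method} (PSM) and \emph{mean-induced mirror descent}.\footnote{The factor $n$ in $\DE$ is absent from~\cite{ORT}. It only rescales the step size. That paper also allows one to subtract a surrogate $\hat\bS$ from $\bS_w$. We take $\hat\bS=\mathbf 0$ throughout.} The fourth method, the \emph{multiplicative weights update} (MWU), sets
\begin{equation}\label{eq:mwu}
\bar w_i:=\frac{w_i^t(1-\gamma s_i^t)}{1-\gamma\langle s^t,w^t\rangle},\qquad
w^{t+1}:=\argmin_{w\in\Dk}\DKL(w\|\bar w).
\end{equation}
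We call PSM, Hedge and MWU the \emph{classical methods}.

The number $\frac13$ appears throughout the theory of~\eqref{eq:problem}. Zhu, Jiao and Steinhardt~\cite{ZJS} proved that stationary points are approximate global minima if and only if $\ek<\frac13$. In~\cite{ORT} the same threshold is traced to a competition between two constants: a hidden convex loss grows quadratically in the error of the mean with curvature $m=\frac{1-\ek}{\ek}$, and centering the scores at $\bmu_w$ costs two units of that curvature. All four methods are shown to work when $m>2$, and all four are reported to break down near $\frac13$ in simulations. However, a bad local minimum matters only if the method can reach it from $u$.
\begin{quote}
\textbf{Question 1.} \emph{Can an adversary steer these methods from the uniform weights to a bad local minimum? Is the answer the same in every Bregman geometry?}
\end{quote}
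If some of the methods survive beyond $\frac13$, one would like to know how accurate they are there. With unlimited data, the best possible error is of order $\sqrt{\|\bS\|\varepsilon/(1-2\varepsilon)}$. Whether it is efficiently attainable was asked in~\cite{ZJS}, and this was settled by Chen, Sridharan and Steurer~\cite{CSS} with a sum-of-squares program that takes $\|\bS\|$ as input.
\begin{quote}
\textbf{Question 2.} \emph{What is the finite-sample minimax rate as $\varepsilon\uparrow\frac12$, and does a first-order method for~\eqref{eq:problem} attain it?}
\end{quote}

\subsection{Main results}

By the \emph{breakdown point} of a method we mean the supremum of those $\varepsilon$ for which, for large $n$, a suitable $k<n/2$ and with high probability, its limiting error as the number $T$ of iterations grows is bounded uniformly over the outliers. Throughout,
\[
\kappa:=1-2\ek>0,\qquad L:=\max_{i,j}\|\tilde\bx_i-\tilde\bx_j\|_2^2 .
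\]

\paragraph{Geometry and breakdown.} Our first result answers Question~1.

\begin{theorem}[Breakdown points, informal]\label{thm:informal:breakdown}\leavevmode
\begin{enumerate}
\item[\rm(a)] The classical methods have breakdown point $\frac12$. On every data set and for every $w^*\in\Dk$, their last iterate satisfies, as $T\to\infty$ with the step sizes of~\cite{ORT},
\[
\hat F(w^T)\le\frac{1+\ek}{1-2\ek}\,\hat F^*+o(1),\qquad
\|\bmu_{w^T}-\bmu_{w^*}\|_2\le14\sqrt{\frac{\ek\hat F(w^*)}{1-2\ek}}+o(1).
\]
The second bound also holds for the averaged iterate, which is the estimator of~\cite{ORT}. The order $\kappa^{-1}$ of the approximation ratio cannot be improved.
\item[\rm(b)] Mean-induced mirror descent with fixed $\alpha$ has breakdown point $\frac13$. Beyond $\frac13$ it can fail for all step sizes at once, unless $\alpha$ is at least of order $nL$. Taking $\alpha\ge nL/\kappa$ restores the bounds in~{\rm(a)} up to absolute constants.
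\end{enumerate}
\end{theorem}

The formal statements are Theorem~\ref{thm:main} and Proposition~\ref{prop:tight} for~(a), and Theorem~\ref{thm:mean:induced} and Proposition~\ref{prop:large:alpha} for~(b). That the mean-induced method works below $\frac13$ is proved in~\cite[Section~9]{ORT}. When $\alpha\ge nL$, the divergence $\DX$ is within a constant factor of its Euclidean part. Thus the only way to tune the mean-induced method past $\frac13$ is to make it essentially Euclidean.

The reason for~(a) is simple to state. Until the iterates first come close to stationarity, they stay in the \emph{initial Bregman ball} $\{w:D(w^*\|w)\le D(w^*\|u)\}$. In the entropic and Euclidean geometries, a point of this ball can distort the inliers only to the extent that it has removed outlier mass. This raises the curvature from $m$ to $m+1$, and $m+1>2$ is equivalent to $\ek<\frac12$. The iterates may leave the ball later, but by then they lie in a sublevel set of $\hat F$ all of whose points are accurate. The mean-induced ball has no such property: a few decoy outliers place $u$ next to a bad minimum in that geometry.

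\paragraph{Statistical rates.} Our second result answers Question~2. For $\delta\in(0,1)$, let
\begin{equation}\label{eq:rate}
r(n,\delta,\varepsilon):=\frac1{1-2\varepsilon}\sqrt{\frac{\tr(\bS)}n}
+\sqrt{\frac{\|\bS\|}{1-2\varepsilon}\Big(\varepsilon+\frac{\log(3/\delta)}n\Big)}.
\end{equation}

\begin{theorem}[Minimax rate up to one half, informal]\label{thm:informal:rate}
Suppose that Assumption~\ref{assump} holds and that $(1-2\varepsilon)n\ge8\log(3/\delta)+24$. With $k$ depending only on $(n,\delta,\varepsilon)$, the classical methods have error $O(r(n,\delta,\varepsilon))$ with probability at least $1-\delta$. For $\delta$ below an absolute constant, no estimator improves on this rate by more than an absolute factor over distributions with covariance at most $\bS$.
\end{theorem}

See Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower}. The two terms of~\eqref{eq:rate} blow up at different speeds. In particular, for $\varepsilon$ near $\frac12$, reaching the population error requires a sample size of order $\tr(\bS)/((1-2\varepsilon)\|\bS\|)$, and this suffices. Table~\ref{tab} compares the available guarantees.

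\begin{table}[ht]
\centering
\caption{Error bounds for $\|\bS\|=1$ as $n\to\infty$, up to absolute constants.}\label{tab}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Method & Range & Error bound & Needs $\|\bS\|$\\
\midrule
Any stationary point of~\eqref{eq:problem}~\cite{ZJS} & $\varepsilon<1/3$ & $\sqrt\varepsilon/(1-3\varepsilon)$ & no\\
PSM, Hedge, MWU~\cite{ORT} & $\varepsilon<1/3$ & diverges at $1/3$ & no\\
Filter~\cite{ZJS} & $\varepsilon<1/2$ & $\sqrt\varepsilon/(1-2\varepsilon)$ & yes\\
Sum of squares~\cite{CSS} & $\varepsilon<1/2$ & $\sqrt{\varepsilon/(1-2\varepsilon)}$ & yes\\
PSM, Hedge, MWU (this paper) & $\varepsilon<1/2$ & $\sqrt{\varepsilon/(1-2\varepsilon)}$ & no\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Approximate eigenvectors]
Call a unit vector $\bv$ \emph{$\chi$-approximate} for $w$ if $\langle\bv,\bS_w\bv\rangle\ge(1-\chi)\hat F(w)$. With such vectors the threshold of~\cite[Remark~1]{ORT} drops to $\frac{1-\chi}{3-2\chi}$, and it is left open there whether the drop is real. For the classical methods it disappears if one outputs the best iterate: the threshold is $\frac12$ for every $\chi<1$, by Theorem~\ref{thm:main}(i).
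\end{remark}

\begin{remark}[The reported simulations]
The experiments in~\cite[Section~10]{ORT} put the outliers at distance $3$ from the mean of a standard Gaussian. For $\varepsilon\ge0.4$ we have $\sqrt{\varepsilon/(1-2\varepsilon)}\ge\sqrt2$. The errors seen there are therefore of the order of~\eqref{eq:rate}, and they are consistent with breakdown point $\frac12$.
\end{remark}

\subsection{Related work and organization}

\paragraph{Reweighting on the capped simplex.} PSM for~\eqref{eq:problem} was introduced in~\cite{CDGS}, and regret analyses of PSM and MWU were given in~\cite{HLZ,ZJS}. The rule of returning the best iterate is used in~\cite{HLZ}. Sub-Gaussian rates for such methods were proved in~\cite{DKP,HLZ,ORT}. The schemes of~\cite{DM,ZS} alternate between a center and weights. All these analyses of iterations on $\Dk$ need $\varepsilon<\frac13$ or a smaller bound. The tight approximation ratio for arbitrary stationary points is $(\frac{1-\ek}{1-3\ek})^2$~\cite{ZJS}. Our ratio is smaller for every $\ek\in(0,\frac13)$, so the uniform start helps below the threshold as well. We use only second moments; for small $\varepsilon$, the same estimators also adapt to higher moments, as shown in~\cite{ORT}.

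\paragraph{Estimation near the breakdown point.} The closest earlier results are those of~\cite{ZJS,HLZ} on the \emph{filter}, a multiplicative method that is not projected onto $\Dk$ and is stopped using a known variance bound. They obtain breakdown point $\frac12$ by showing that, from the uniform start, it removes more mass from outliers than from inliers. The idea of exploiting the initialization through an invariant comes from there. The approximation ratio in~\cite{ZJS} is $2(1-\varepsilon)/(1-2\varepsilon)^2$, and the resulting errors are not optimal as $\varepsilon\uparrow\frac12$; see the comparison in~\cite{CSS}. Our invariant contains an extra variance term, which yields the optimal order. The optimal bound of~\cite{CSS} holds with constant probability, is not dimension-free, and is based on the overlap between candidate distributions, which we also use. For Gaussian data, finite-sample minimax rates up to $\frac12$ were found by Peng and Neykov~\cite{PN}; see also~\cite{Hammami}. There the dimension term grows only like $(1-2\varepsilon)^{-1/2}$, and the heavy-tailed case is raised as an open direction. Our lower bound applies their posterior symmetrization to a heavy-tailed family.

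\paragraph{Organization.} Section~\ref{s:prelim} gathers standard tools. Section~\ref{s:ball} describes the landscape inside the initial Bregman ball, and Section~\ref{s:classical} applies it to the classical methods. Section~\ref{s:mean} treats the mean-induced geometry. Section~\ref{s:rates} proves the statistical upper and lower bounds. The Appendix has the remaining proofs.

\section{Preliminaries}\label{s:prelim}

Sections~\ref{s:prelim}--\ref{s:mean} are deterministic. For a probability vector $w$ and $y\in\re^n$, we write $\esp_wy:=\sum_iw_iy_i$ and $\Var_w(y)$ for the variance. Inequalities between vectors are coordinatewise, $\TV(a,w):=\frac12\|a-w\|_1$, and $\lesssim$ hides absolute constants. For a classical method, $D$ denotes $\DE$ (PSM) or $\DKL$ (Hedge and MWU). We assume $L>0$ and, for MWU, $\gamma L\le\frac12$. The iterates of Hedge and MWU have positive coordinates.

The scores $s_i=\langle\bv,\tilde\bx_i-\bmu_w\rangle^2$ of a unit vector $\bv$ at $w$ lie in $[0,L]$. For every probability vector $a$ they satisfy
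\begin{equation}\label{eq:score}
\langle s,a\rangle=\langle\bv,\bS_a\bv\rangle+\langle\bv,\bmu_a-\bmu_w\rangle^2 .
\end{equation}
The next three lemmas are standard; see~\cite{ZJS,ORT,BT} for versions of them. Appendix~\ref{app:prelim} has the proofs.

\begin{lemma}[Elementary bounds]\label{lemma:basic}
For $a,w\in\Dk$ and $D\in\{\DKL,\DE\}$,
\begin{enumerate}
\item[\rm(i)] $2\TV(a,w)^2\le D(a\|w)$, $\ \TV(a,u)\le\ek$ and $D(a\|u)\le2\ek$;
\item[\rm(ii)] $\|\bmu_a-\bmu_w\|_2\le\sqrt L\,\TV(a,w)$ and $\hat F(w)\le\hat F(a)+L\TV(a,w)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Overlap]\label{lemma:overlap}
If the probability vectors $a,w$ have overlap $\sum_i\min\{a_i,w_i\}\ge\beta>0$, then, for every unit vector $\bv$,
\[
|\langle\bv,\bmu_a-\bmu_w\rangle|\le\sqrt{\frac{1-\beta}\beta}\Big(\langle\bv,\bS_a\bv\rangle^{1/2}+\langle\bv,\bS_w\bv\rangle^{1/2}\Big).
\]
\end{lemma}

\begin{lemma}[One step]\label{lemma:step}
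For every $a\in\Dk$, the update~\eqref{eq:md} satisfies the three-point inequality
\begin{equation}\label{eq:three}
D(a\|w^{t+1})\le D(a\|w^t)-\gamma\langle s^t,w^{t+1}-a\rangle-D(w^{t+1}\|w^t).
\end{equation}
Each classical method, with arbitrary unit vectors $\bv^t$, satisfies
\begin{equation}\label{eq:step}
D(a\|w^{t+1})\le D(a\|w^t)-\gamma\langle s^t,w^t-a\rangle+\gamma^2L^2 .
\end{equation}
\end{lemma}

\section{The landscape inside the initial Bregman ball}\label{s:ball}

In this section and the next, $w^*\in\Dk$ is an arbitrary comparison point and $\sigma^2:=\hat F(w^*)$. We do not assume that $w^*$ is a vertex or a minimizer.

\subsection{Imbalance}

Since $(1-\ek)w^*\le u$, we can write $u=(1-\ek)w^*+\ek b$ with $b$ a probability vector. One may think of $w^*$ as the inliers and of $b$ as the outliers. Given $w\in\Dk$, put $g_i:=(n-k)w_i\in[0,1]$. Then $w_i=g_iu_i/(1-\ek)$, so
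\begin{equation}\label{eq:split}
w=w^{\rm in}+w^{\rm out},\qquad w_i^{\rm in}:=g_iw_i^*\le w^*_i,\qquad w_i^{\rm out}:=\frac{\ek}{1-\ek}\,g_ib_i\le b_i .
\end{equation}

\begin{definition}[Outlier mass and imbalance]
For $w\in\Dk$, let
\[
q(w):=\sum_iw_i^{\rm out}=1-\esp_{w^*}g,\qquad \calI(w):=q(w)+\tfrac12\Var_{w^*}(g).
\]
\end{definition}

By~\eqref{eq:split}, the overlap of $w$ and $w^*$ is at least $1-q(w)$, and $q(w)\le\frac{\ek}{1-\ek}$. Hence Lemma~\ref{lemma:overlap} gives
\begin{equation}\label{eq:global}
\|\bmu_w-\bmu_{w^*}\|_2\le\sqrt{\ek/\kappa}\,\big(\sigma+\hat F(w)^{1/2}\big)\qquad(w\in\Dk).
\end{equation}
The bound on $q(w)$ exceeds $\frac12$ exactly when $\ek>\frac13$, in which case the outliers can hold a majority of the weight. At the starting point, however, $\calI(u)=\ek$. The next lemma shows that $u$ has the largest imbalance in the whole ball.

\begin{lemma}[Bregman ball $\Rightarrow$ small imbalance]\label{lemma:ball}
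Let $w\in\Dk$ and $h:=D(w^*\|w)-D(w^*\|u)<\infty$. Then
\[
\calI(w)\le\ek+(1-\ek)h\ \text{ if }D=\DE,\qquad
\calI(w)\le1-(1-\ek)e^{-h}\ \text{ if }D=\DKL.
\]
In both geometries, $D(w^*\|w)\le D(w^*\|u)$ implies $\calI(w)\le\ek$.
\end{lemma}

\begin{proof}
Write $q=q(w)$. For $D=\DE$ we have $2h=n\|w\|_2^2-2n\langle w,w^*\rangle+1$. By~\eqref{eq:split} and Jensen's inequality,
\[
(1-\ek)\,n\|w\|_2^2=\esp_{w^*}g^2+\frac{\ek}{1-\ek}\esp_bg^2\ge(1-q)^2+\Var_{w^*}(g)+\frac{1-\ek}{\ek}q^2 .
\]
Also $(1-\ek)\,n\langle w,w^*\rangle=1-q$. Therefore
\[
2(1-\ek)h\ge\Var_{w^*}(g)+\frac{q^2}{\ek}-\ek\ge\Var_{w^*}(g)+2q-2\ek=2\calI(w)-2\ek .
\]

For $D=\DKL$, the geometric mean $G:=\exp(\esp_{w^*}\log g)\in(0,1]$ equals $(1-\ek)e^{-h}$. Since $x\log x$ is $1$-strongly convex on $(0,1]$, we have $x-G-G\log(x/G)\ge\frac12(x-G)^2$ there. Take $x=g_i$ and average with respect to $w^*$. This gives
\[
1-q-G\ge\tfrac12\esp_{w^*}(g-G)^2\ge\tfrac12\Var_{w^*}(g),
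\]
which is the Cartwright--Field refinement of the arithmetic--geometric mean inequality~\cite{CF}. Thus $\calI(w)\le1-G$.
\end{proof}

\subsection{One more unit of curvature}

\begin{proposition}[Small imbalance $\Rightarrow$ improved spectral signature]\label{prop:curv}
If $w\in\Dk$ and $\calI(w)\le\rho$, then, for every unit vector $\bv$,
\[
\langle\bv,\bmu_w-\bmu_{w^*}\rangle^2\le\rho\,\big(\langle\bv,\bS_w(\bmu_{w^*})\bv\rangle+2\sigma^2\big).
\]
\end{proposition}

\begin{proof}
Let $y_i:=\langle\bv,\tilde\bx_i-\bmu_{w^*}\rangle$ and $q=q(w)$. Then $\esp_{w^*}y=0$, $\esp_{w^*}y^2\le\sigma^2$ and $\Var_{w^*}(g)\le2(\rho-q)$. By~\eqref{eq:split} and the Cauchy--Schwarz inequality,
\begin{align*}
|\esp_wy|&\le\big|\esp_{w^*}[(g-\esp_{w^*}g)y]\big|+\sum_iw_i^{\rm out}|y_i|\\
&\le\sqrt{\rho-q}\,\sqrt{2\sigma^2}+\sqrt q\,\sqrt{\esp_wy^2}\le\sqrt\rho\,\sqrt{2\sigma^2+\esp_wy^2}.\qedhere
\end{align*}
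\end{proof}

On the initial ball we may take $\rho=\ek$. The convex loss $\|\bS_w(\bmu_{w^*})\|$ is then at least $(m+1)\|\bmu_w-\bmu_{w^*}\|_2^2-2\sigma^2$, where $m=\frac{1-\ek}{\ek}$ is the curvature found in~\cite[Section~6.1]{ORT} on all of $\Dk$.

\subsection{Accurate sublevel sets}

We now consider a point of small imbalance that is nearly stationary in the direction of $w^*$. Its loss turns out to be $O(\sigma^2/\kappa)$. For other points with this loss, \eqref{eq:global} gives only an error $O(\sigma/\kappa)$. The next result gives the optimal order on the entire sublevel set.

\begin{proposition}[Small imbalance and near stationarity $\Rightarrow$ accurate sublevel set]\label{prop:level}
Let $\rho\in[\ek,\frac12)$, $\chi\in[0,1)$ and $\zeta\ge0$. Let $w\in\Dk$, let $\bv$ be $\chi$-approximate for $w$, and let $s$ be the corresponding scores. Suppose that $\calI(w)\le\rho$ and $\langle s,w-w^*\rangle\le\zeta$. Then every $a\in\Dk$ with $(1-\chi)\hat F(a)\le\langle s,w\rangle+\zeta$ satisfies
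\begin{equation}\label{eq:bounds}
\hat F(a)\le\frac{(1+\rho)\sigma^2+2\zeta}{(1-\chi)(1-2\rho)},\qquad
\|\bmu_a-\bmu_{w^*}\|_2\le14\sqrt{\frac{\rho\,(\sigma^2+\zeta)}{(1-\chi)(1-2\rho)}}.
\end{equation}
\end{proposition}

\begin{proof}
Put $V:=\langle s,w\rangle=\langle\bv,\bS_w\bv\rangle$, $\ \bar y:=\langle\bv,\bmu_w-\bmu_{w^*}\rangle$ and $\bar\sigma^2:=\sigma^2+\zeta$. By~\eqref{eq:score} and near stationarity,
\begin{equation}\label{eq:V}
V\le\bar y^2+\bar\sigma^2 .
\end{equation}
Proposition~\ref{prop:curv} reads $\bar y^2\le\rho(V+\bar y^2+2\sigma^2)$. Eliminating $\bar y^2$ gives
\begin{equation}\label{eq:V2}
(1-2\rho)V\le(1+\rho)\sigma^2+(1-\rho)\zeta,
\end{equation}
so $(1-2\rho)(V+\zeta)\le(1+\rho)\sigma^2+(2-3\rho)\zeta$. This proves the first bound. For the second we distinguish two cases.

\emph{Case 1: $q(w)\le\frac13$.} Here the level is low. Lemma~\ref{lemma:overlap} with $\beta=\frac23$ gives $\bar y^2\le\frac12(\sqrt V+\bar\sigma)^2$. By~\eqref{eq:V}, $\sqrt V-\bar\sigma\le\frac12(\sqrt V+\bar\sigma)$, that is, $V\le9\bar\sigma^2$. Hence $(1-\chi)\hat F(a)\le10\bar\sigma^2$. Since $\ek/\kappa\le\rho/(1-2\rho)$, the claim follows from~\eqref{eq:global}, with constant $1+\sqrt{10}$.

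\emph{Case 2: $q(w)>\frac13$.} Here $w$ and $w^*$ together cover a large part of the sample. We have $\frac13<\rho<\frac12$, so by~\eqref{eq:V2} each of $\hat F(a)$, $\hat F(w)$ and $\sigma^2$ is at most
\[
\Lambda:=\frac{3\bar\sigma^2}{2(1-\chi)(1-2\rho)} .
\]
If $q(a)\le\frac56$, then $a$ and $w^*$ have overlap at least $\frac16$, and $\|\bmu_a-\bmu_{w^*}\|_2\le2\sqrt{5\Lambda}$. Suppose that $q(a)>\frac56$. Both $a^{\rm out}$ and $w^{\rm out}$ are bounded by the probability vector $b$, so $a$ and $w$ have overlap at least $q(a)+q(w)-1>\frac16$. Moreover, $w$ and $w^*$ have overlap at least $1-\rho>\frac12$. Two applications of Lemma~\ref{lemma:overlap} give $\|\bmu_a-\bmu_{w^*}\|_2\le(2\sqrt5+2)\sqrt\Lambda$. It remains to use $1<3\rho$ and $(2\sqrt5+2)\sqrt{9/2}<14$.
\end{proof}

\section{The classical methods beyond one third}\label{s:classical}

We show that the iterates reach a point as in Proposition~\ref{prop:level}, and that the loss can barely increase afterwards.

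\subsection{Reaching the sublevel set and staying there}

\begin{lemma}[Hitting time]\label{lemma:hit}
Run a classical method with arbitrary unit vectors $\bv^t$. For every integer $S\ge1$ there is $t_0\le S$ such that
\[
D(w^*\|w^{t_0})\le D(w^*\|u),\qquad \langle s^{t_0},w^{t_0}-w^*\rangle\le\gamma L^2+\frac{2\ek}{\gamma S}.
\]
\end{lemma}

\begin{proof}
Let $t_0$ be the first time at which the second inequality holds. By~\eqref{eq:step}, every step $t<t_0$ decreases $D(w^*\|w^t)$ by more than $2\ek/S$. This divergence is nonnegative and starts at $D(w^*\|u)\le2\ek$. So there are fewer than $S$ such steps, and the first inequality holds.
\end{proof}

Subgradient steps need not decrease the loss. We control the increase through a Bregman--Moreau envelope, as in~\cite{DD,ZH}. For part~(ii) below we follow Josz and Lai~\cite{JL} in using the nonsmooth Sard theorem~\cite[Corollary~9]{BDLS}, in the following form: \emph{a lower semicontinuous semialgebraic function $f:\re^n\to\re\cup\{+\infty\}$ takes finitely many values on the set of points at which $0$ is a Fr\'echet subgradient.}

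\begin{lemma}[Near monotonicity]\label{lemma:mono}
Run a classical method with exact top eigenvectors.
\begin{enumerate}
\item[\rm(i)] For $t\le t'\le T$, $\ \hat F(w^{t'})\le\hat F(w^t)+\gamma L^2\sqrt T$.
\item[\rm(ii)] For every $\zeta>0$ there is $\gamma_0>0$, depending on the data, such that $\hat F(w^{t'})\le\hat F(w^t)+\zeta$ whenever $\gamma\le\gamma_0$ and $t\le t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\ge L/2$ and $w\in\Dk$, let $e(w):=\inf_{a\in\Dk}\{\hat F(a)+\lambda D(a\|w)\}$. By Lemma~\ref{lemma:basic},
\begin{equation}\label{eq:env1}
0\le\hat F(w)-e(w)\le\max_{x\ge0}\{Lx-2\lambda x^2\}=\frac{L^2}{8\lambda}.
\end{equation}
The same lemma gives $\|\bmu_a-\bmu_{w^t}\|_2^2\le\lambda D(a\|w^t)$. Hence, by~\eqref{eq:score},
\[
\langle s^t,a-w^t\rangle\le\hat F(a)+\lambda D(a\|w^t)-\hat F(w^t).
\]
Insert this in~\eqref{eq:step}, multiply by $\lambda$, add $\hat F(a)$ and take the infimum over $a$. We obtain
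\begin{equation}\label{eq:env2}
e(w^{t+1})\le e(w^t)-\lambda\gamma\big(\hat F(w^t)-e(w^t)\big)+\lambda\gamma^2L^2 .
\end{equation}

\emph{Proof of (i).} Since $0\le\hat F\le L$, we may assume $\gamma L\sqrt T\le1$. Then $\lambda:=1/(2\gamma\sqrt T)\ge L/2$, and \eqref{eq:env1}--\eqref{eq:env2} give
$\hat F(w^{t'})-\hat F(w^t)\le\frac{L^2}{8\lambda}+T\lambda\gamma^2L^2=\frac34\gamma L^2\sqrt T$.

\emph{Proof of (ii).} Fix $\lambda\ge L/2$ with $L^2/(8\lambda)\le\zeta/4$, and let $Z:=\{w\in\Dk:\hat F(w)=e(w)\}$. We first check that $\hat F(Z)$ is finite. For $I\subseteq\{1,\ldots,n\}$, let $f_I$ equal $\hat F$ on the points of $\Dk$ supported in $I$, and $+\infty$ elsewhere. It is lower semicontinuous and semialgebraic. If $w\in Z$ has support $I$, then $D(a\|w)=O(\|a-w\|_2^2)$ on the domain of $f_I$. So $f_I(a)\ge f_I(w)-O(\|a-w\|_2^2)$, and $0$ is a Fr\'echet subgradient of $f_I$ at $w$. The Sard theorem, applied to each $f_I$, shows that $\hat F(Z)$ is finite.

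Fix a level $\Lambda\ge0$. Choose an interval $[\ell,\ell+2h]\subset(\Lambda,\Lambda+\zeta/4)$, with $h>0$, that misses $\hat F(Z)$. The function $e$ is an infimum of continuous $[0,\infty]$-valued functions, so $\hat F-e$ is lower semicontinuous. It is positive on the compact set $\{\ell\le\hat F\le\ell+2h\}$, so it is at least some $c\in(0,h]$ there. It follows that $\hat F(w)-e(w)\ge c$ whenever $e(w)\in[\ell,\ell+h]$.

Let $\gamma$ be so small that $\gamma L^2\le c$ and $\lambda\gamma^2L^2\le h$. By~\eqref{eq:env2}, $e(w^t)$ does not increase when it lies in $[\ell,\ell+h]$, and it increases by at most $h$ when it is below $\ell$. So the inequality $e(w^t)\le\ell+h$ persists. By~\eqref{eq:env1}, $\hat F(w^t)\le\Lambda$ then implies $\hat F(w^{t'})\le\Lambda+\zeta/2$ for all $t'\ge t$. Apply this to the finitely many multiples $\Lambda$ of $\zeta/2$ in $[0,L+\zeta]$.
\end{proof}

\subsection{Convergence theory}

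\begin{theorem}[Classical methods for all $k<n/2$]\label{thm:main}
Run PSM, Hedge or MWU from $w^1=u$ for $T$ steps with constant step size $\gamma$. Let $w^*\in\Dk$ be arbitrary, $\sigma^2=\hat F(w^*)$ and $\rho=\ek$.
\begin{enumerate}
\item[\rm(i)] \textbf{Best iterate:} Suppose that each $\bv^t$ is $\chi$-approximate, and let $\hat t$ minimize $\langle s^t,w^t\rangle$ over $t\le T$. Then $a=w^{\hat t}$ satisfies~\eqref{eq:bounds} with $\zeta=\gamma L^2+2\ek/(\gamma T)$.
\item[\rm(ii)] \textbf{All late iterates:} Suppose that $\chi=0$. For integers $1\le S\le t\le T$, the point $a=w^t$ satisfies~\eqref{eq:bounds} with $\zeta=\gamma L^2\sqrt T+2\ek/(\gamma S)$.
\item[\rm(iii)] \textbf{Vanishing step sizes:} Suppose that $\chi=0$ and $\gamma=\gamma_T$, where $\gamma_T\to0$ and $T\gamma_T\to\infty$. Then
\[
\limsup_{T\to\infty}\hat F(w^T)\le\frac{1+\ek}{1-2\ek}\sigma^2,\qquad
\limsup_{T\to\infty}\|\bmu_{w^T}-\bmu_{w^*}\|_2\le14\,\sigma\sqrt{\frac{\ek}{1-2\ek}}.
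\]
The second bound also holds for $\bar w^T:=\frac1T\sum_{t\le T}w^t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t_0$ be given by Lemma~\ref{lemma:hit}. By Lemma~\ref{lemma:ball}, $\calI(w^{t_0})\le\ek$. In each part we apply Proposition~\ref{prop:level} at $w=w^{t_0}$.

For~(i), take $S=T$ and note that $(1-\chi)\hat F(w^{\hat t})\le\langle s^{\hat t},w^{\hat t}\rangle\le\langle s^{t_0},w^{t_0}\rangle$. For~(ii), Lemma~\ref{lemma:mono}(i) gives $\hat F(w^t)\le\hat F(w^{t_0})+\zeta=\langle s^{t_0},w^{t_0}\rangle+\zeta$.

For~(iii), fix $\zeta>0$ and let $S:=\lceil4\ek/(\gamma_T\zeta)\rceil=o(T)$. For large $T$ we have $\gamma_TL^2\le\zeta/2$, and Lemma~\ref{lemma:mono}(ii) applies. Hence every $w^t$ with $S\le t\le T$ satisfies~\eqref{eq:bounds}. The earlier iterates add at most $\sqrt L\,S/T=o(1)$ to the error of $\bmu_{\bar w^T}$. Let $T\to\infty$ and then $\zeta\to0$.
\end{proof}

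In our normalization, the step sizes of~\cite{ORT} for these methods are of order $\sqrt{\ek/T}/\max_i\|\tilde\bx_i\|_2^2$. Part~(iii) therefore applies to the estimators of that paper without any change. With these step sizes we obtain an explicit rate in $T$ only for the best iterate. Part~(ii) gives an explicit rate for the last iterate with smaller steps.

\begin{remark}[Hedge with a fixed step size]
Nonnegative scores allow larger steps, as in~\cite{HLZ,ZJS}. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the last term of~\eqref{eq:step} improves for Hedge to $\frac12\gamma^2L\langle s^t,w^t\rangle$. Take $\gamma=\kappa/L$. The proof of Lemma~\ref{lemma:hit} then gives near stationarity at some $t_0\le T$ with $\zeta=\frac\kappa2\langle s^{t_0},w^{t_0}\rangle+\frac{2\ek L}{\kappa T}$. By~\eqref{eq:V2}, $\zeta\le\frac32\sigma^2+\frac{4\ek L}{\kappa T}$. So the best iterate has error $O(\sigma\sqrt{\ek/\kappa})$ once $T\ge\ek L/(\kappa\sigma^2)$.
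\end{remark}

The next proposition, proved in Appendix~\ref{app:tight}, shows that the approximation ratio has the right order.

\begin{proposition}[Tightness of the ratio]\label{prop:tight}
Let $k$ be even and $\kappa\le\frac18$. There are $n$ points in $\re^2$ on which each classical method with $\gamma L\le\frac14$, choosing coordinate vectors as top eigenvectors, has $\hat F(w^t)\ge\hat F^*/(72\kappa)>0$ for all $t$.
\end{proposition}

\section{The mean-induced geometry}\label{s:mean}

For small $\alpha$, two weight vectors with nearly the same mean are close in $\DX$. The adversary exploits this with two groups of outliers. A large \emph{cluster} creates a bad minimum, and a small group of \emph{decoys} moves the sample mean onto the mean of that minimum.

\subsection{Breakdown above one third}

\begin{theorem}[Mean-induced mirror descent fails above $\frac13$]\label{thm:mean:induced}
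Let $\varepsilon=\frac13+\beta$ with $0<\beta<\frac16$, let $n\ge8/\beta$ and $\lfloor\varepsilon n\rfloor\le k<n/2$. Let $\bx_1,\ldots,\bx_n,\bmu\in\re^d$ be arbitrary and $B^2:=\|\frac1{n-k}\sum_i(\bx_i-\bmu)^{\otimes2}\|$. For every $R>0$, one can replace $\lfloor\varepsilon n\rfloor$ of the points by points within distance $2R/\beta$ of $\bmu$ so that the following holds. If
\begin{equation}\label{eq:R}
R\ge3300\,\beta^{-3}\big(B+\sqrt{\alpha/n}\big),
\end{equation}
then the iterates~\eqref{eq:md} with $D=\DX$, $w^1=u$ and any step sizes $\gamma_t>0$ satisfy $\langle\bmu_{w^t}-\bmu,\be_1\rangle\ge R/2$ for all $t$. In particular, every convex combination of the iterates has error at least $R/2$.
\end{theorem}

\begin{proof}
We may take $\bmu=\mathbf 0$.

\emph{The outliers.} Put $j_2:=\lceil\beta n/4\rceil$, $\ j_1:=\lfloor\varepsilon n\rfloor-j_2$, $\ \theta:=j_1/(n-k)$ and $\lambda:=\theta k/j_2$. From $\beta n\ge8$ we get $k\ge n/3$, $j_2\le n/16$ and $j_1\ge n/3+\beta n/2$. Also $j_1+j_2\le n-k$. Hence
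\begin{equation}\label{eq:theta}
\tfrac12+\tfrac{3\beta}4\le\theta\le1-\tfrac\beta4,\qquad 5\theta\le\lambda\le2/\beta .
\end{equation}
Move $j_1$ points to $R\be_1$ (the cluster) and $j_2$ points to $\lambda R\be_1$ (the decoys). Write $\tilde\bx_i=Rz_i\be_1+\bxi_i$, where $(z_i,\bxi_i)$ is $(0,\bx_i)$ for untouched points, $(1,\mathbf 0)$ in the cluster and $(\lambda,\mathbf 0)$ for decoys. For all $w\in\Dk$ and unit vectors $\bv$,
\begin{equation}\label{eq:B}
\sum_iw_i\langle\bv,\bxi_i\rangle^2\le B^2,\qquad \|\bmu_w-R(\esp_wz)\be_1\|_2\le B .
\end{equation}
Let $\omega\in\Dk$ give weight $\frac1{n-k}$ to each cluster point, weight $0$ to the decoys, and equal weights to the untouched points. Then $\esp_\omega z=\theta$. By the choice of $\lambda$, also $\esp_uz=(j_1+\lambda j_2)/n=\theta$.

\emph{The scores near $\omega$.} Suppose that $w\in\Dk$ satisfies
\begin{equation}\label{eq:near}
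\|\bmu_w-\theta R\be_1\|_2\le\beta R/16 .
\end{equation}
Let $\bv$ be a top unit eigenvector of $\bS_w$, with scores $s$. By~\eqref{eq:R}, $B\le\beta R/32$, so $|\esp_wz-\theta|\le\beta/8$. By~\eqref{eq:theta}, every $z_i$ is then at least $\beta/8$ away from $\esp_wz$, so $\varsigma:=\Var_w(z)^{1/2}\ge\beta/8$. Comparing the standard deviations in the directions $\bv$ and $\be_1$ gives $R|v_1|\varsigma+B\ge R\varsigma-B$. Thus $|v_1|\ge\frac12$.

Let $h(x):=|\langle\bv,Rx\be_1-\bmu_w\rangle|$. It differs from $R|v_1||x-\theta|$ by at most $\beta R/16$. With~\eqref{eq:theta}, this gives $h(0)\ge R/5$, $\ h(0)-h(1)\ge\beta R/2$ and $h(\lambda)-h(0)\ge\beta R/2$. Therefore
\[
h(0)^2-h(1)^2\ge\beta R^2/10,\qquad h(\lambda)^2-h(0)^2\ge\beta R^2/10 .
\]
Moreover, $s_i=h(z_i)^2-2\langle\bv,\bmu_w\rangle\langle\bv,\bxi_i\rangle+\langle\bv,\bxi_i\rangle^2$ for all $i$, and $\|\bmu_w\|_2\le2R$. By~\eqref{eq:B}, the last two terms contribute at most $5BR$ in absolute value to $\langle s,a\rangle$, for any $a\in\Dk$. Let $a$ put mass $\theta-p_1$ on the cluster and $p_2$ on the decoys; the cap forces $p_1\ge0$. Then
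\[
\langle s,a-\omega\rangle\ge\frac{\beta R^2}{10}(p_1+p_2)-10BR .
\]
If the left side is negative, then $|\esp_az-\theta|\le\lambda(p_1+p_2)\le200B/(\beta^2R)$. By~\eqref{eq:B}, this gives $\|\bmu_a-\bmu_\omega\|_2\le201B/\beta^2$. We always have $\|a-\omega\|_2^2\le\frac2{n-k}\le\frac4n$. So we have shown that
\begin{equation}\label{eq:dichotomy}
\langle s,a-\omega\rangle<0\quad\Longrightarrow\quad\sqrt{2\DX(\omega\|a)}\le K:=201B/\beta^2+2\sqrt{\alpha/n}.
\end{equation}

\emph{Induction.} We claim that $\sqrt{2\DX(\omega\|w^t)}\le K$ for all $t$. This holds for $t=1$, because $\|\bmu_u-\bmu_\omega\|_2\le2B$. If it holds at time $t$, then $\|\bmu_{w^t}-\theta R\be_1\|_2\le K+B\le\beta R/16$ by~\eqref{eq:R}, so $w^t$ satisfies~\eqref{eq:near}. If $\langle s^t,w^{t+1}-\omega\rangle\ge0$, the divergence does not increase, by~\eqref{eq:three}. Otherwise~\eqref{eq:dichotomy} applies to $a=w^{t+1}$. This proves the claim. Hence all iterates satisfy~\eqref{eq:near}, and $\theta-\beta/16\ge\frac12$.
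\end{proof}

For fixed $\alpha$, letting $R\to\infty$ shows that the breakdown point is at most $\frac13$. The failure does not require large outliers. For $n\ge d$ standard Gaussian points, $B=O(1)$ with high probability. Take $\alpha\asymp1$, as recommended in~\cite{ORT}, and $R=\beta\sqrt d/4$ with $d$ large. The outliers are then closer to $\bmu$ than a typical clean point, and the error is at least $\beta\sqrt d/8$.

\subsection{The role of the regularization}

In Theorem~\ref{thm:mean:induced}, take $R\ge\max\{6600\beta^{-3}B,\ \max_i\|\bx_i-\bmu\|_2\}$. Then $L\le16R^2/\beta^2$, and~\eqref{eq:R} holds for every $\alpha\le c\beta^8nL$, where $c>0$ is an absolute constant. Thus even a data-dependent $\alpha$ must be at least of order $nL$. For $\ek$ bounded away from $\frac12$, this order is also sufficient.

\begin{proposition}[Large regularization]\label{prop:large:alpha}
If $\alpha\ge nL/\kappa$, then Theorem~\ref{thm:main} holds for mirror descent with $D=\frac n\alpha\DX$, with $\rho=\ek+\kappa\ek^2/2$ in~\eqref{eq:bounds} and in place of $\ek$ in part~{\rm(iii)}. Here $\rho\le\frac54\ek$ and $1-2\rho\ge\frac34\kappa$.
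\end{proposition}

\begin{proof}
We have $D(a\|w)=\DE(a\|w)+\frac n{2\alpha}\|\bmu_a-\bmu_w\|_2^2$. By Lemma~\ref{lemma:basic}, the second term is at most $\kappa\ek^2/2$ when $w=u$. Since $\DE(a\|u)\le\ek$, the divergence $D$ satisfies Lemma~\ref{lemma:basic}(i). It is also a quadratic form in $a-w$. The proofs of Lemmas~\ref{lemma:step}, \ref{lemma:hit} and~\ref{lemma:mono} use nothing else about $D$. Finally, $D(w^*\|w)\le D(w^*\|u)$ implies $\DE(w^*\|w)-\DE(w^*\|u)\le\kappa\ek^2/2$, so $\calI(w)\le\rho$ by Lemma~\ref{lemma:ball}.
\end{proof}

\section{Statistical and optimization rates}\label{s:rates}

\subsection{Upper bound}

Our only probabilistic input is the existence of good weights for the clean sample.

\begin{lemma}[Good weights; {\cite[Section~5.2]{ORT}}]\label{lemma:ORT}
Let $2\le\ell\le n/2$ be an integer and $A^2:=C(\|\bS\|+\tr(\bS)/\ell)$, where $C$ is a large absolute constant. With probability at least $1-3e^{-\ell}$, there is $w^\circ\in\Delta_{n,\ell}$ with
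\[
\Big\|\sum_iw_i^\circ(\bx_i-\bmu)^{\otimes2}\Big\|\le A^2,\qquad\Big\|\sum_iw_i^\circ(\bx_i-\bmu)\Big\|_2\le A\sqrt{\ell/n}.
\]
\end{lemma}

This is the favorability theorem of~\cite{ORT} with no contamination and failure probability $3e^{-\ell}$, together with items~(a) and~(b) of the definition of a favorable sample there.

\begin{corollary}[Classical methods: rates up to one half]\label{cor:rate}
Suppose that Assumption~\ref{assump} holds and $(1-2\varepsilon)n\ge8\log(3/\delta)+24$. Let
\[
\eta:=(1-2\varepsilon)/4,\qquad k:=\lceil(1+\eta)\varepsilon n\rceil+\lceil\log(3/\delta)\rceil,
\]
and let $r=r(n,\delta,\varepsilon)$ be as in~\eqref{eq:rate}. With probability at least $1-\delta$, the following hold for PSM, Hedge and MWU.
\begin{enumerate}
\item[\rm(i)] With $\chi$-approximate eigenvectors, $T\ge2$ and $\gamma=\sqrt{\ek/T}/L$, the best iterate satisfies
\[
\sqrt{1-\chi}\,\|\bmu_{w^{\hat t}}-\bmu\|_2\lesssim\underbrace{r}_{\text{statistical}}+\underbrace{\sqrt{L/(1-2\varepsilon)}\;\ek^{3/4}\,T^{-1/4}}_{\text{optimization}} .
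\]
\item[\rm(ii)] With $\chi=0$, $\gamma=T^{-3/4}/(2L)$ and $T\ge(L/\|\bS\|)^4$, we have $\|\bmu_{w^T}-\bmu\|_2\lesssim r$.
\item[\rm(iii)] With $\chi=0$, $\gamma_T\to0$ and $T\gamma_T\to\infty$, the errors of $\bmu_{w^T}$ and $\bmu_{\bar w^T}$ have upper limit $O(r)$ as $T\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The integer $\ell:=k-\lfloor\varepsilon n\rfloor$ satisfies
\[
\eta\varepsilon n+\log(3/\delta)\le\ell\le\eta\varepsilon n+\log(3/\delta)+3\le(1-2\varepsilon)n/4 .
\]
Hence $\ell\ge2$, $\ \kappa\ge(1-2\varepsilon)/2$, $\ k/\ell\le5/(1-2\varepsilon)$ and $\ek\lesssim\varepsilon+\log(3/\delta)/n$. We work on the event of Lemma~\ref{lemma:ORT}, which has probability at least $1-\delta$.

The corrupted indices have $w^\circ$-mass $p\le\frac{k-\ell}{n-\ell}\le\ek<\frac12$. Let $w^*$ be $w^\circ$ conditioned on the other indices. Then $w_i^*\le\frac1{(n-\ell)(1-p)}\le\frac1{n-k}$, so $w^*\in\Dk$. Moreover $\sigma^2\le\|\bS_{w^*}(\bmu)\|\le2A^2$, and the Cauchy--Schwarz inequality gives
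\[
\|\bmu_{w^*}-\bmu\|_2\le2\big(A\sqrt{\ell/n}+A\sqrt p\big)\le4A\sqrt{\ek}.
\]
Finally,
\[
\frac{\ek A^2}\kappa\lesssim\frac1{1-2\varepsilon}\Big(\ek\|\bS\|+\frac k\ell\cdot\frac{\tr(\bS)}n\Big)\lesssim r^2 .
\]
Now apply Theorem~\ref{thm:main}. In part~(i), $\zeta=3L\sqrt{\ek/T}$. In part~(ii), with $S=T$, we have $\zeta\le3LT^{-1/4}\le3\|\bS\|$.
\end{proof}

The outliers enter these bounds only through $L$, which affects the number of iterations. Appendix~\ref{app:prune} gives a preprocessing step that makes this number polynomial in $n$, without changing $k$ or using $\bS$.

\subsection{Lower bound}

For $\varepsilon\le\frac7{16}$, the rate~\eqref{eq:rate} is of the order of the usual robust sub-Gaussian rate, which is known to be optimal~\cite{LM,MVS}. For larger $\varepsilon$, the term $\log(3/\delta)/n$ is negligible under the condition of Corollary~\ref{cor:rate}. The next theorem covers this range. Its proof uses the posterior symmetrization of~\cite{PN}. The second term is the finite-sample form of a known population bound~\cite{ZJS,CSS}.

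\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\frac7{16}\le\varepsilon<\frac12$, $\ (1-2\varepsilon)n\ge2$ and $\bS\succeq\mathbf 0$. For every estimator $\hat\bmu$, there are a distribution with mean $\bmu$ and covariance at most $\bS$, and an adversary as in Assumption~\ref{assump}, such that with probability at least $\frac1{48}$
\[
\|\hat\bmu-\bmu\|_2\gtrsim\frac1{1-2\varepsilon}\sqrt{\frac{\tr(\bS)}n}+\sqrt{\frac{\|\bS\|}{1-2\varepsilon}} .
\]
\end{theorem}

\begin{proof}
It suffices to prove each term separately. Let $p:=4(1-2\varepsilon)\le\frac12$. We draw $\bmu$ from a prior, and then the clean sample from a mixture $(1-p)\delta_{\phi(\bmu)}+pQ_{\bmu}$ with mean $\bmu$. Let $I$ be the set of indices drawn from $Q_{\bmu}$, and let ${\rm E}:=\{pn/2\le|I|\le2pn\}$. By Chebyshev's inequality, $\prob({\rm E})\ge1-\frac4{pn}\ge\frac12$.

Outside ${\rm E}$ the adversary does nothing. On ${\rm E}$, it draws an independent copy $\bmu'$ of $\bmu$ conditionally on $I$ and $(\bx_i)_{i\in I}$. It splits the other indices into two parts whose sizes differ by at most one, picks one part by a fair coin, and moves that part from $\phi(\bmu)$ to $\phi(\bmu')$. This is allowed, since $|I|\ge(1-2\varepsilon)n+1$ gives $(n-|I|+1)/2\le\varepsilon n$. On ${\rm E}$, the joint law of the observed sample and $(\bmu,\bmu')$ is invariant under exchanging $\bmu$ and $\bmu'$. By the triangle inequality, for every $x>0$,
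\begin{equation}\label{eq:sym}
\prob\big(\|\hat\bmu-\bmu\|_2\ge x/2\big)\ge\tfrac14\,\prob\big(\|\bmu-\bmu'\|_2\ge x\mid{\rm E}\big).
\end{equation}
The left side is an average over the prior, so the same bound holds for some fixed $\bmu$.

\emph{First term.} Take $\phi(\bmu)=\bmu$, $\ Q_{\bmu}=\mathcal N(\bmu,\bS/p)$ and the prior $\mathcal N(\mathbf 0,\bS/(p^2n))$. The mixture has covariance $\bS$. Given $I$, the difference $\bmu-\bmu'$ is a centered Gaussian vector with covariance $2\bS/(p^2n+p|I|)$. The squared norm $W$ of a centered Gaussian vector satisfies $\esp W^2\le3(\esp W)^2$, so $\prob(W\ge\esp W/2)\ge\frac1{12}$ by the Paley--Zygmund inequality. Use~\eqref{eq:sym} with $x^2=\tr(\bS)/(3p^2n)$.

\emph{Second term.} Let $\bv$ be a top unit eigenvector of $\bS$. Take $\phi(\bmu)=\bmu/(1-p)$, $\ Q_{\bmu}=\delta_{\mathbf 0}$ and $\bmu=\pm\sqrt{\|\bS\|(1-p)/p}\;\bv$ with a fair sign. The mixture has covariance $\|\bS\|\bv^{\otimes2}\preceq\bS$. Here $\bmu$, $\bmu'$ and $I$ are independent, so $\bmu'=-\bmu$ with probability $\frac12$. Use~\eqref{eq:sym} with $x=2\|\bmu\|_2$.
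\end{proof}

\appendix

\section{Remaining proofs}

\subsection{Proofs of Lemmas~\ref{lemma:basic}--\ref{lemma:step}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lemma:basic}]
The first bound in~(i) is Pinsker's inequality for $\DKL$ and the Cauchy--Schwarz inequality for $\DE$. The cap gives $a-u\le\ek a$, so $\TV(a,u)\le\ek$. It also gives $\DKL(a\|u)\le\log\frac1{1-\ek}\le2\ek$ and $\DE(a\|u)=\frac12(n\|a\|_2^2-1)\le\frac{\ek}{2(1-\ek)}\le\ek$.

For~(ii), write $w-a=\TV(a,w)(p-p')$ with probability vectors $p,p'$. The first bound follows from $\|\bmu_p-\bmu_{p'}\|_2\le\sqrt L$. The second follows from $\bS_w\preceq\bS_w(\bmu_a)\preceq\bS_a+\TV(a,w)\bS_p(\bmu_a)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:overlap}]
Choose a probability vector $p$ with $\beta p\le a$ and $\beta p\le w$. Write $\beta p_i=h_ia_i$ with $h_i\in[0,1]$, so that $\esp_ah=\beta$ and $\Var_a(h)\le\beta(1-\beta)$. With $y_i:=\langle\bv,\tilde\bx_i-\bmu_a\rangle$,
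\[
\beta\,|\langle\bv,\bmu_p-\bmu_a\rangle|=|\esp_a[(h-\beta)y]|\le\sqrt{\beta(1-\beta)}\,\langle\bv,\bS_a\bv\rangle^{1/2}.
\]
Add the same bound for $w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:step}]
Inequality~\eqref{eq:three} is the first-order optimality condition of~\eqref{eq:md}, rewritten with the three-point identity for Bregman divergences~\cite[Lemma~4.1]{BT}. Put $x:=\TV(w^t,w^{t+1})$. Since $s^t\in[0,L]^n$,
\[
\gamma\langle s^t,w^t-w^{t+1}\rangle-D(w^{t+1}\|w^t)\le\gamma Lx-2x^2\le\gamma^2L^2/8 .
\]
This gives~\eqref{eq:step} for mirror descent. For MWU, the Pythagorean inequality for the projection in~\eqref{eq:mwu} gives
\[
\DKL(a\|w^{t+1})\le\DKL(a\|\bar w)=\DKL(a\|w^t)-\sum_ia_i\log(1-\gamma s_i^t)+\log\big(1-\gamma\langle s^t,w^t\rangle\big).
\]
Now use $-x-x^2\le\log(1-x)\le-x$ on $[0,\frac12]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

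Put $k$ points at $(0,0)$, $n-2k$ points at $(1,0)$, and $k/2$ points at each of $(1,\pm\frac13)$. Uniform weights on the first two groups show that $\hat F^*\le\frac{n-2k}{n-k}\le2\kappa$. No location holds $n-k$ points, so $\hat F^*>0$.

Let $p_t$ be the mass of $w^t$ at the origin and $q_t$ its total mass at $(1,\pm\frac13)$. The updates are permutation equivariant. By induction, $w^t$ is symmetric under reflection of the second coordinate, $\bS_{w^t}$ is diagonal with entries $p_t(1-p_t)$ and $q_t/9$, and a coordinate vector is a top eigenvector.

We claim that $p_t<\frac12$ for all $t$. This holds for $t=1$. Taking $a=w^t$ in~\eqref{eq:step} shows that $\TV(w^t,w^{t+1})<\frac14$, which settles the case $p_t\le\frac14$. If $\frac14<p_t<\frac12$, then $p_t(1-p_t)>\frac19$ and $\bv^t=\be_1$. The score is $(1-p_t)^2$ at the origin and takes the smaller value $p_t^2$ elsewhere. The new iterate minimizes $\langle c,w\rangle+D(w\|w^t)$, where $c_i=\gamma s^t_i$ for mirror descent and $c_i=-\log(1-\gamma s^t_i)$ for MWU. Hence $\langle c,w^{t+1}\rangle\le\langle c,w^t\rangle$, so $p_{t+1}\le p_t$. This proves the claim. It follows that $q_t\ge\frac12-2\kappa\ge\frac14$ and $\hat F(w^t)\ge\frac1{36}\ge\hat F^*/(72\kappa)$. \qed

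\subsection{A polynomial bound on the number of iterations}\label{app:prune}

We adapt the usual pruning step~\cite{HLZ}. Among balls centered at a sample point and containing at least $n-k$ points, take a smallest one, with center $\bz$ and radius $r_0$. Replace by $\bz$ every point farther than $6n^2r_0$ from $\bz$.

Let $a$ minimize $\hat F$ on the original data, and put $\sigma_0^2:=\hat F^*\le r_0^2$. By the cap, at least $n-k$ weights $a_i$ are at least $n^{-2}$. The corresponding points lie within $n\sigma_0$ of $\bmu_a$, so $r_0\le2n\sigma_0$. Two sets of $n-k$ indices intersect, so $\|\bz-\bmu_a\|_2\le3n\sigma_0$. If $r_0=0$, then $\bz=\bmu_a$ and we output $\bz$.

Otherwise, each replaced point is at least $3n^2\sigma_0$ away from $\bmu_a$, so these points have total $a$-mass at most $1/(9n^3)$. The replacement therefore moves $\bmu_a$ by at most $\sigma_0/n$. On the new data, $\hat F(a)\le(1+\frac1n)\sigma_0^2$ and $L\le576n^6\sigma_0^2$. Apply Theorem~\ref{thm:main}(i) or~(ii) to the new data with comparison point $a$ and the step sizes of Corollary~\ref{cor:rate}. After $n^{O(1)}$ iterations, the output is within $O(\sigma_0\sqrt{\ek/\kappa})$ of the original $\bmu_a$. By~\eqref{eq:global}, $\|\bmu_a-\bmu_{w^*}\|_2\le2\sigma\sqrt{\ek/\kappa}$ on the original data, for every $w^*\in\Dk$. Since $\sigma_0\le\sigma$, the error bounds for the mean are preserved up to absolute constants.

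\end{document}
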